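# Nearly tight bounds for the analytic center cutting plane method with noncentral second-order cone cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the search for a point in a convex subset of the unit ball of $\Re^m$ that contains a ball of radius $\varepsilon$. With central second-order cone cuts, the analytic center cutting plane method has a complexity bound quadratic in $1/\varepsilon$. We show that this bound fails when the test point may lie anywhere on the boundary of the cut, or outside it. For the method that keeps all cuts, the worst-case number of cuts is then $m/\varepsilon^4$, up to powers of $\log(1/\varepsilon)$, whenever $\mathrm{polylog}(1/\varepsilon)\le m\le\varepsilon^{-2}$. The exponent 4 already occurs in polylogarithmic dimension with well-conditioned cuts, and for central cuts the exponent 2 cannot be lowered. More generally, for semidefinite cuts of fixed order $r$ with at least $q$ nonpositive eigenvalues at the test point, the optimal exponent is $2r/q$.

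Keywords: analytic center, cutting plane method, second-order cone, semidefinite cut, lower bound

## 1 Introduction

A cutting plane method locates a convex set $\mathcal F^*$ by collecting inequalities from an oracle. In the analytic center cutting plane method (ACCPM), the oracle is called at an approximate minimizer of the logarithmic barrier of the inequalities collected so far. When these inequalities are nonlinear, it is natural to keep them as they are, because linearization discards information.

For linear cuts, bounds polynomial in the dimension $m$ and in the inverse of the inradius $\varepsilon$ of $\mathcal F^*$ go back to Nesterov [10] and Goffin, Luo, and Ye [6]. Atkinson and Vaidya [3] obtained a polynomial variant that drops cuts. Luo and Sun [8, 9] treated quadratic and self-concordant inequalities, and Sharifi Mokhtarian and Goffin [15] placed quadratic cuts directly through the test point.

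Oskoorouchi and Goffin analyzed semidefinite cuts [12] and second-order cone cuts (SOCCs) [13]. For central SOCCs their analysis gives $O(m/(\varepsilon^2\mu))$ cuts up to a logarithmic factor, where $\mu$ is a condition number of the cuts. Oskoorouchi and Mitchell [14] allowed several SOCCs at a time, and Basescu and Mitchell [4] extended the theory to central cuts over more general cones. These are upper bounds. We know of no published lower bound that determines the power of $1/\varepsilon$ in them.

A central SOCC has its apex at the test point, so both eigenvalues of its slack vanish there. This is a real restriction. A violated second-order cone inequality may have one negative and one positive eigenvalue, and moving its apex to the test point may then cut off feasible points. The experience with quadratic cuts suggests that it should be enough for the boundary of the cut to pass through the test point.

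We prove that it is not enough, and we determine the loss. Our results concern the ACCPM that starts from the unit ball and keeps every cut with unit weight.

- If SOCCs need only fail to hold strictly at the test point, the worst case is $m/\varepsilon^4$ cuts up to logarithmic factors, for $\mathrm{polylog}(1/\varepsilon)\le m\le\varepsilon^{-2}$ (Theorems 11 and 12).
- In polylogarithmic dimension, $\varepsilon^{-4}/\mathrm{polylog}(1/\varepsilon)$ cuts can be needed even if every cut passes through the test point and $\mu\ge1/225$. With central cuts, $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ can be needed (Theorem 10). So the exponent in [13] is optimal, and its hypothesis on the apex cannot be removed.
- For semidefinite cuts of fixed order $r$ with at least $q$ nonpositive eigenvalues at the test point, the optimal exponent is $2r/q$ (Theorems 10 and 12). In particular, no polynomial in $m$, $r$ and $1/\varepsilon$ bounds the number of cuts when $q=1$.

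Replacing each cut by a separating halfspace that contains it restores the exponent 2. In the worst case, therefore, the stronger cut makes the method slower. The lower bounds hold for every deterministic rule for choosing approximate centers. They are asymptotic: the powers of the logarithm are large, and we have not optimized them.

The exponent can be explained as follows. In our example the $k$th cut enters with one eigenvalue of order $k^{-1/2}$ and one of order 1, ignoring logarithms. Later cuts squeeze both to order $\varepsilon$. The process can continue as long as squeezing lowers the determinant, that is, while $k^{-1/2}>\varepsilon^2$. The main difficulty is to keep the first eigenvalue as large as $k^{-1/2}$ in a space of small dimension.

Several ideas are borrowed. The proximal potential of Section 3 is of the kind used by Nesterov and Vial [11]. That redundant inequalities can steer an analytic center is the theme of Deza et al. [5]. The telescoping in Lemma 6 resembles the "be the leader" argument [7], and our multiscale use of coordinates is in the spirit of Assouad's embedding [2]. The upper bound adapts the potential and determinant argument of [6, 10, 13].

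Section 2 defines the cuts and the method. Section 3 studies analytic centers of homogeneous systems. Section 4 constructs the oracle, and Section 5 proves the complexity bounds.

## 2 Conic cuts: definitions and properties

We use two families of cones. The first is the cone of positive semidefinite matrices of order $r$, with $\langle X,Y\rangle=\operatorname{tr}XY$. The second is
$$\mathcal S_p=\{(\xi_0;\bar\xi)\in\Re^p:\ \xi_0\ge\|\bar\xi\|\},$$
for which $r=2$, the eigenvalues are $\xi_0\pm\|\bar\xi\|$, and $\langle X,Y\rangle=2X^TY$. We identify $\xi_0\in\mathcal S_1$ with $(\xi_0;0)\in\mathcal S_2$.

In both families $\det X$ is the product of the eigenvalues, $\|X\|_2$ is their largest absolute value, and $I$ is the identity element. A *frame* $c_1,\dots,c_r$ consists of the idempotents of a spectral decomposition; see [1]. The letter $C$ denotes positive constants that depend only on $r$ and may change from line to line. The same convention applies to $O(\cdot)$.

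**Definition 1** *A cut for $\mathcal F^*$ is an inequality $S(y)\succeq0$, with $S$ affine, that holds on $\mathcal F^*$ and holds strictly on its interior. For $1\le q\le r$, it has type $(r,q)$ at $\bar y$ if at least $q$ of the $r$ eigenvalues of $S(\bar y)$ are nonpositive. It passes through $\bar y$ if, in addition, $S(\bar y)\succeq0$.*

The central and deep SOCCs of [13] have type $(2,2)$. Every SOCC that does not hold strictly at $\bar y$ has type $(2,1)$.

Write an SOCC as $c-A^Ty\succeq0$, scaled so that the longest column of $A$ has norm 1. Its condition number in [13] is
$$\max\{\det(A^Th):\ A^Th\succeq0,\ \|h\|\le1\},$$
and $\mu$ is the least such number over the cuts.

**Lemma 2** *Let $X\succ0$, let $H$ be arbitrary, and let $c_1,\dots,c_r$ be a frame.*

1. *Some linear automorphism of the cone maps $X$ to $I$, multiplies determinants by a positive constant, and preserves the number of nonpositive eigenvalues.*
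2. *$\det X\le\prod_j\langle c_j,X\rangle$ and $|\langle c_j,H\rangle|\le\|H\|_2$.*
3. *The second derivative of $-\log\det$ at $X$ along $H$ is at least $\|H\|_2^2/\|X\|_2^2$.*

**Proof.** For matrices, use congruence by $X^{-1/2}$, Hadamard's inequality, and the formula $\|X^{-1/2}HX^{-1/2}\|_F^2$ for the second derivative. For $\mathcal S_p$, use the quadratic representation $Q_{X^{-1/2}}$ of [1]. Frames have the form $\frac12(1;\pm v)$ with $\|v\|=1$, and the Hessian $2Q_X^{-1}$ has least eigenvalue $2\|X\|_2^{-2}$. ■

Let $\mathcal F^*$ be a convex subset of the unit ball that contains a ball of radius $\varepsilon\le1/2$. After $k$ cuts the potential is
$$F_k(y)=-\log(1-\|y\|^2)-\sum_{i<k}\log\det S_i(y).$$
It is defined where all the inequalities hold strictly, and it is twice the dual potential of [13].

**Algorithm 1 (ACCPM)** *Start with $k=0$.*

Step 1. *Choose a test point $\bar y^k$ with $F_k(\bar y^k)\le\min F_k+1$.*

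Step 2. *If $\bar y^k\in\mathcal F^*$, stop. Otherwise obtain a cut $S_k(y)\succeq0$ from the oracle, increase $k$, and return to Step 1.*

By inequality (33) of [13], Step 1 admits every $\theta$-approximate center of that paper with $\theta\le1/2$. A *centering rule* is any deterministic way of performing Step 1 from the cuts received. To prove a lower bound against such a rule, we may generate the cuts adaptively and then exhibit a ball that satisfies all of them strictly.

## 3 Analytic center

### 3.1 Optimality conditions

Our cuts are built from two linear forms $s_i,t_i$. The matrix $S_i$ is diagonal, with $q$ entries $s_i$ and $r-q$ entries $t_i$. Its barrier is
$$f_i=-q\log s_i-(r-q)\log t_i.$$
For $r=2$ this is the barrier of an SOCC: take $s_i\in\mathcal S_1$ if the two diagonal entries coincide, and $\frac12(s_i+t_i;\,s_i-t_i)\in\mathcal S_2$ otherwise. We always choose $t_i$ either equal to $s_i$ or positive wherever the earlier cuts hold strictly.

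Assume that the cuts have a common strictly feasible point, and define
$$G_k(x)=\tfrac12\|x\|^2+\sum_{i<k}f_i(x).$$
Let $x^k$ be its minimizer and $G_k^*$ its minimum. The optimality condition and its inner product with $x^k$ give
$$x^k=\sum_{i<k}\left(\frac{q\nabla s_i}{s_i(x^k)}+\frac{(r-q)\nabla t_i}{t_i(x^k)}\right),\qquad\|x^k\|^2=rk.\tag{1}$$
Put $\omega(\xi)=\xi-1-\log\xi\ge0$. Subtracting from each term of $G_k$ its tangent at $x^k$ gives
$$G_k(x)-G_k^*\ge\tfrac12\|x-x^k\|^2+q\sum_{i<k}\omega\!\left(\frac{s_i(x)}{s_i(x^k)}\right).\tag{2}$$
Call $\bar x^k$ *admissible* if $G_k(\bar x^k)\le G_k^*+2$. By (2), an admissible point satisfies
$$\|\bar x^k-x^k\|\le2,\qquad s_i(\bar x^k)\ge\exp(-3)\,s_i(x^k)\quad(i<k).\tag{3}$$

The next lemma lets us replace the barrier of a ball by the quadratic term of $G_k$.

**Lemma 3** *Let $0<\rho\le1$ and $H_k(x)=-\log(\rho^2-\|x\|^2)+\sum_{i<k}f_i(x)$. If $H_k(x)\le\min H_k+2$, then a positive multiple of $x$ is admissible. The minimizer of $H_k$ is $\rho x^k/\sqrt{rk+2}$.*

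**Proof.** For $k=0$, the point $x$ is itself admissible and both minimizers are zero. Let $k\ge1$, and write $x=\tau v$ with $\|v\|=1$. Since
$$\sum_{i<k}f_i(\tau v)=\sum_{i<k}f_i(v)-rk\log\tau,$$
each of $H_k$ and $G_k$ is a function of $\tau$ plus the same function of $v$. The optimal radii are $\rho\sqrt{rk/(rk+2)}$ and $\sqrt{rk}$, respectively. Both claims follow. ■

### 3.2 Adding a cut

**Lemma 4** *If $\bar x^k$ is admissible and $s_k(\bar x^k)=0\le t_k(\bar x^k)$, then*
$$G_{k+1}^*\le G_k^*+f_k(x^{k+1})+r+2.$$

**Proof.** The vector $\nabla G_k(x^{k+1})=-\nabla f_k(x^{k+1})$ has inner product $r$ with $x^{k+1}$, and a nonnegative inner product with $\bar x^k$. Convexity gives $G_k(x^{k+1})\le G_k(\bar x^k)+r$. ■

## 4 A resisting oracle

### 4.1 The construction

Fix $r$ and $q$. Throughout, $\eta>0$ is sufficiently small in terms of $r$. Set
$$\Lambda=\lceil5r^2\log(1/\eta)\rceil,\quad D=\Lambda^{10},\quad T=\Lambda^3,\quad\delta=\frac{\eta}{4D},\quad N=\lfloor\eta^{-2r/q}\Lambda^{-C_1}\rfloor.$$
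The constant $C_1>0$ will be chosen in Lemma 9. Until then we use only $N\le\eta^{-2r}<\exp(\Lambda)$, so the constants $C$ do not depend on $C_1$.

At step $k$ the oracle receives an arbitrary admissible point $\bar x^k$ and returns $s_k,t_k$. It works in phases $l=0,\dots,T$. We reserve the following mutually orthogonal objects:

- a unit vector $e_0$, for which we write $x_0=e_0^Tx$;
- for each phase $l$, a subspace $V_l$ of dimension $D^2+1$;
- for each phase, unit vectors $w_{j,n}$ with $1\le j\le\Lambda$ and $0\le n<D^4$, called its *labels*.

Any dimension at least $d=\Lambda^{45}$ suffices.

Each phase follows a list of vectors. Take a complete $D$-ary tree with leaves at level 1 and root at level $\Lambda$. Number the nodes of each level from left to right, starting at zero. Node $n$ of level $j$ receives the label $w_{j,\,n\bmod D^4}$. Let $u(\nu)$ be the sum of the labels of the node $\nu$ and its ancestors.

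The list $\mathcal L(\nu)$ of a leaf consists of $D$ copies of $u(\nu)$, called *leaf entries*. If $\nu$ has level $j\ge2$ and children $\nu_1,\dots,\nu_D$, then
$$\mathcal L(\nu)=\big(\mathcal L(\nu_1),u(\nu),\ \dots,\ \mathcal L(\nu_D),u(\nu),\ \underbrace{u(\nu),\dots,u(\nu)}_{D^j/\Lambda^2}\big).$$
The final copies will move the center away from the cuts of the children, so that their labels can be used again.

In any initial segment of a list, the entries inserted at a given level $j\ge2$ number at most $D^{-1}+\Lambda^{-2}\le2\Lambda^{-2}$ times the leaf entries. Hence
$$\text{at most a fraction }2/\Lambda\text{ of any initial segment consists of nonleaf entries.}\tag{4}$$
A list of level $j$ has $D^j$ leaf entries, and so has length at most $2D^j$. The list of the root is longer than $N$.

**Algorithm 2 (the oracle)** *Perform phases $l=0,1,\dots,T$, stopping as soon as $N$ cuts have been made. Phase 0 consists of Stage 1 only.*

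Stage 1 (seeds). *For $D^2$ steps, choose a unit vector $v\in V_l$ orthogonal to $\bar x^k$ and to the earlier seeds, and return $s_k(x)=t_k(x)=v^Tx$. Then put $z_l(x)=D^{-1}\sum_vv^Tx$, the sum being over these $D^2$ seeds. For $l\ge1$ define*
$$\zeta=z_{l-1}+z_l,\qquad\psi_u(x)=\frac{\eta x_0+z_l(x)+u^Tx/D}{\zeta(x)}.$$
*The $u$-cut at step $k$ is given by*
$$\lambda_k=\psi_u(\bar x^k),\qquad s_k(x)=\eta x_0+z_l(x)+u^Tx/D-\lambda_k\zeta(x),\qquad t_k=\zeta.$$

Stage 2 (sweep). *While $\psi_0(\bar x^k)<2/3$, return the $u_k$-cut, where $u_k$ is the next entry in the list of the root.*

Stage 3 (closing). *If $\psi_0(\bar x^k)>2$, declare failure. Otherwise end the phase with the $(-\bar u/8)$-cut, where $\bar u$ is the mean of the entries used in Stage 2, or zero if none was used.*

Each $z_l$ has a unit gradient, and the seeds make $z_l$ and $\zeta$ positive on the domain. Every cut satisfies the hypothesis of Lemma 4. All forms have nonnegative coefficients on $x_0$, so (1) gives $x_0^k\ge0$.

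### 4.2 Estimates along a run

The estimates below apply to all steps up to the time at which the oracle stops or fails. Put
$$x^*=e_0+\delta\sum_vv,$$
summed over all seeds. Later seeds do not change the value of an existing form at $x^*$. We have
$$\|x^*-e_0\|\le\delta D\sqrt{T+1}\le\eta\Lambda^2,\qquad\|x^*\|\le2.\tag{5}$$

**Lemma 5** *Every form returned has gradient of norm at most 3 and value at least $\delta$ at $x^*$. Moreover, let $k$ be a step in Stage 2 or 3 of a phase, and let $W$ be the set of earlier sweep steps of that phase. Then:*

1. *$\zeta(x^k)\ge D$, and $|w^T\bar x^k|\le12\zeta(\bar x^k)/D$ for every label $w$ of the phase.*
2. *$\psi_0(\bar x^k)>0$, and a cut made at step $k$ has $|\lambda_k-\psi_0(\bar x^k)|\le0.01$.*
3. *$s_i(x^k)\le\eta x_0^k+2\zeta(x^k)$ for $i\in W$. If $k$ is a sweep step, then $\zeta(x^k)^2\ge|W|/12$.*

**Proof.** We use induction on $k$. The earlier forms are positive at $x^*$, so $x^k$ exists. Also $-0.01\le\lambda_i\le3/4$ for $i\in W$.

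Put $X=q\sum_{i\in W}1/s_i(x^k)$. For a seed $v$ of the current phase, (1) gives
$$v^Tx^k\ge\frac r{v^Tx^k}+\frac X{4D}.$$
Thus $v^Tx^k\ge1$, and
$$\zeta(x^k)\ge z_l(x^k)\ge\max\{D,X/4\}.\tag{6}$$
Write $w\in u_i$ when the label $w$ is a summand of $u_i$. Again by (1),
$$w^Tx^k=\frac qD\sum_{i\in W,\ w\in u_i}\frac1{s_i(x^k)}.\tag{7}$$
So $0\le w^Tx^k\le4\zeta(x^k)/D$. Part 1 now follows from (3), which gives $|\zeta(\bar x^k)-\zeta(x^k)|\le3$.

The numerator of $\psi_0(\bar x^k)$ is at least $D-2-2\eta>0$. Part 1 gives $|\lambda_k-\psi_0(\bar x^k)|\le12\Lambda/D^2$. This proves Part 2.

The first claim of Part 3 follows from $\lambda_i\ge-0.01$ and $u_i^Tx^k/D\le4\Lambda\zeta(x^k)/D^2$. At a sweep step we have $\eta\bar x_0^k<\frac23\zeta(\bar x^k)$, so $\eta x_0^k\le\zeta(x^k)$ by (3). Then $X\ge|W|/(3\zeta(x^k))$, and (6) gives the second claim.

Finally, a $u$-cut has $-0.01\le\lambda_k\le2.01$, so its gradients have norm at most 3. Since $z_l(x^*)=z_{l-1}(x^*)=\eta/4$, we get
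$$t_k(x^*)=\eta/2\ge\delta,\qquad s_k(x^*)=\eta(5/4-\lambda_k/2)\ge\delta.$$
The corresponding claims for seeds are immediate. ■

Next we show that the center moves by at most about the square root of the elapsed time.

**Lemma 6** *Every cut satisfies $f_i(x^{i+1})\le\Lambda$. For $b\le k$,*
$$\tfrac12\|x^k-x^b\|^2+q\sum_{i<b}\omega\!\left(\frac{s_i(x^k)}{s_i(x^b)}\right)\le(k-b)\Lambda.\tag{8}$$

**Proof.** Take the inner product of (1) with $x^*$. By (5) and Lemma 5, every form with positive weight in $G_k$ has value at least $\delta/(2\sqrt{rN})$ at $x^k$. Its value is also at most $3\sqrt{rN}$. The ratio of these bounds is at most $\eta^{-2r-2}$. This gives the first claim, and also
$$f_i(x^{i+1})-f_i(x^k)\le4r^2\log(1/\eta)\le\Lambda-r-2\qquad(i<k).$$
By Lemma 4,
$$G_b(x^k)-G_b^*=G_k^*-G_b^*-\sum_{b\le i<k}f_i(x^k)\le(k-b)\Lambda.$$
Now apply (2). ■

The following lemma is the central estimate. Within a phase, a sweep cut *belongs* to a node if it uses an entry of that node's list. A node *begins* at the step that uses its first entry. It is *complete at step $k$* if all its entries were used before step $k$. Put
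$$\sigma_j=\frac{D^{j/2}}{D\Lambda^4}.$$

**Lemma 7** *Let $k$ be a sweep step, and consider the nodes of its phase.*

1. *If a node with label $w$ began at step $b\le k$, then*
$$w^T(x^k-x^b)\ge\frac qD\sum_{b\le i<k,\ w\in u_i}\frac1{s_i(x^k)}-\frac{\sqrt{(k-b)\Lambda}}D.$$
2. *If this node has level $j$ and the cuts $b,\dots,k-1$ belong to it, then*
$$\sum_{b\le i<k}\frac1{s_i(x^k)}\le3D\sqrt{D^j\Lambda}.$$
3. *If cut $i$ belongs to a child of a node of level $j$, and the latter node is complete at step $k$, then $s_i(x^k)\ge\sigma_j$.*

**Proof.** Assume that all three parts hold at the earlier sweep steps of the phase.

*Part 1.* We may suppose $b<k$. Call the node $\nu$, let $j$ be its level, and let $P$ be the set of sweep cuts $i<b$ with $w\in u_i$.

A cut $i\in P$ belongs to a node $\nu'$ of level $j$ whose number is smaller than that of $\nu$ by a positive multiple of $D^4$. Let $h$ be the highest level at which the ancestors of $\nu$ and $\nu'$ differ. Then $h\ge j+4$. At level $h$, the ancestor of $\nu'$ is an earlier sibling of the ancestor of $\nu$, so it is complete at step $b$. Part 3 at step $b$ gives $s_i(x^b)\ge\sigma_h$.

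For each $h$ there are fewer than $D$ such siblings. Each has $D^{h-j-4}$ descendants with label $w$, and each of those has at most $2D^j$ cuts. Therefore
$$\sum_{i\in P}\frac1{s_i(x^b)^2}\le\sum_{h\le\Lambda}\frac{2D^{h-3}}{\sigma_h^2}\le\frac{2\Lambda^9}D=\frac2\Lambda.$$

Let $\xi_i=s_i(x^k)/s_i(x^b)$. For $\xi\ge1$ we have $(1-1/\xi)^2\le2\omega(\xi)$, as differentiation shows. The Cauchy–Schwarz inequality and (8) give
$$q\sum_{i\in P}\left(\frac1{s_i(x^b)}-\frac1{s_i(x^k)}\right)\le q\sqrt{\frac2\Lambda}\sqrt{2\sum_{i\in P}\omega(\xi_i)}\le\sqrt{(k-b)\Lambda},$$
because $\Lambda\ge4q$. Subtracting (7) at step $b$ from (7) at step $k$ proves Part 1.

*Part 2.* Here $k-b\le2D^j$, so $\|x^k-x^b\|\le2\sqrt{D^j\Lambda}$ by (8). Substitute this in Part 1.

*Part 3.* Since $\sigma_j$ increases with $j$, we may take the highest complete node $\nu$ to which cut $i$ belongs. Let $j\ge2$ be its level, and put $u=u(\nu)$. The root is never complete, so $\nu$ has a parent, and that parent is incomplete. Thus at most $2D^{j+1}$ steps separate the beginning of $\nu$ from $k$.

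Let $k_1$ be the step of the $u$-cut immediately after the child containing cut $i$. Let $k_2$ be the last step of $\nu$. Then $i<k_1<k_2<k$. We first bound the slack of cut $k_1$, and then compare cut $i$ with it.

Each admissible point satisfies the earlier cuts strictly, so successive $u$-cuts have increasing parameters $\lambda$. At least $D^j/\Lambda^2$ of them are made at steps in $[k_1,k_2)$. At $x^{k_2}$, each of these has slack at most $s_{k_1}(x^{k_2})$. Part 2 at step $k_2$, followed by (3), gives
$$(\lambda_{k_2}-\lambda_{k_1})\,\zeta(\bar x^{k_2})=s_{k_1}(\bar x^{k_2})\ge\frac{D^{j/2}}{CD\Lambda^{5/2}}.$$
By Lemma 5, $k-k_2\le12\zeta(x^k)^2$ and $\zeta(x^k)\ge D$. Hence (3) and (8) imply $\zeta(\bar x^{k_2})\le C\sqrt\Lambda\,\zeta(x^k)$. Consequently
$$s_{k_1}(x^k)=s_{k_2}(x^k)+(\lambda_{k_2}-\lambda_{k_1})\zeta(x^k)\ge\frac{D^{j/2}}{CD\Lambda^3}.\tag{9}$$

Write $\bar x=\bar x^{k_1}$. Since $s_i(\bar x)>0$,
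$$\lambda_i<\psi_{u_i}(\bar x)=\lambda_{k_1}+\frac{(u_i-u)^T\bar x}{D\zeta(\bar x)}.$$
It follows that
$$s_i(x^k)\ge s_{k_1}(x^k)+\frac1D(u_i-u)^T\left(x^k-\frac{\zeta(x^k)}{\zeta(\bar x)}\,\bar x\right).\tag{10}$$

The vector $u_i-u$ is a sum of fewer than $\Lambda$ labels. Let $w$ be one of them. It labels a node below $\nu$ to which cut $i$ belongs. That node began at a step $b$ with $0\le k_1-b\le2D^{j-1}$ and $k-b\le2D^{j+1}$. Decompose
$$w^T\left(x^k-\frac{\zeta(x^k)}{\zeta(\bar x)}\bar x\right)=w^T(x^k-x^b)+w^T(x^b-\bar x)+\frac{w^T\bar x}{\zeta(\bar x)}\big(\zeta(\bar x)-\zeta(x^k)\big).$$
The three terms are bounded as follows.

- The first is at least $-\sqrt{2D^{j-1}\Lambda}$, by Part 1.
- The second is at least $-2-2\sqrt{D^{j-1}\Lambda}$, by (3) and (8).
- The third is at least $-(12\sqrt2/D)(2+2\sqrt{D^{j+1}\Lambda})$, by Lemma 5, (3) and (8).

Their sum is at least $-C\sqrt{D^{j-1}\Lambda}$. Since $D=\Lambda^{10}$, inequalities (9) and (10) yield
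$$s_i(x^k)\ge\frac{D^{j/2}}D\left(\frac1{C\Lambda^3}-\frac C{\Lambda^{7/2}}\right)\ge\sigma_j$$
for large $\Lambda$. The constants here do not depend on $k$ or $j$, so the induction is complete. ■

## 5 Convergence analysis

We estimate $G_k^*$ from both sides. The upper estimate expresses that most cuts enter with large slacks.

**Lemma 8** *After $k\ge1$ cuts of Algorithm 2,*
$$G_k^*\le-\frac{r-q}2\,k\log k+Ck\log\Lambda.$$

**Proof.** Let $n_i\ge1$ be the position of cut $i$ within its phase. We claim that
$$f_i(x^{i+1})+\frac{r-q}2\log n_i\le C\log\Lambda\tag{11}$$
for every seed, and for every cut that uses a leaf entry and is followed by a sweep step.

For a seed, (1) gives $s_i(x^{i+1})=t_i(x^{i+1})=\sqrt r$, and $n_i\le D^2$. For a cut of the second kind, Part 2 of Lemma 7 with $j=1$ gives $s_i(x^{i+1})\ge D^{-2}$. Lemma 5 gives
$$t_i(x^{i+1})^2\ge\max\{D^2,(n_i-D^2)/12\}\ge n_i/13.$$
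This proves (11).

The remaining cuts are those using nonleaf entries, and at most two others in each phase. The latter come after $D^2$ seeds. By (4), there are at most $3k/\Lambda$ remaining cuts. For each of them the left side of (11) is at most $C\Lambda$, by Lemma 6.

There are at most $T+1$ phases. The inequality $\log n!\ge n\log n-n$ and convexity therefore give
$$\sum_{i<k}\log n_i\ge k\log\frac k{T+1}-k.$$
Summing Lemma 4 from $G_0^*=0$ completes the proof. ■

The lower estimate comes from the closing cuts, which squeeze the slacks of earlier phases.

**Lemma 9** *For a suitable $C_1$ depending only on $r$, Algorithm 2 makes $N$ cuts, whatever admissible points it receives.*

**Proof.** Consider the center $x^k$ after $1\le k\le N$ cuts. All forms below are evaluated there. Put $\beta=\eta\sqrt{rk}$, so that $0\le\eta x_0^k\le\beta$.

Call a set of cuts *squeezed* if the means of $s_i$ and of $t_i$ over that set are at most $53\beta$. Suppose a squeezed set has $k'$ elements. All slacks are at most $3\sqrt{rk}$, so the arithmetic–geometric mean inequality gives
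$$G_k^*\ge-\frac r2k\log k+rk'\log(1/\eta)-Ck.$$
Comparing with Lemma 8 and using $k\le N$, we obtain
$$rk'\log(1/\eta)\le\frac q2k\log k+Ck\log\Lambda\le k\left(r\log(1/\eta)-\Big(\frac{C_1}2-C\Big)\log\Lambda\right).$$
Choose $C_1$ so that $C_1/2-C\ge r$. Then
$$k'\le(1-1/\Lambda)\,k.\tag{12}$$

Now let $l\ge1$ be a completed phase. Let $s^c$ and $\lambda^c$ refer to its closing cut. Let $\bar s$ and $\bar\lambda$ be the means over its sweep cuts. The labels cancel in
$$8s^c+\bar s=9(\eta x_0+z_l)-(8\lambda^c+\bar\lambda)(z_{l-1}+z_l).$$
Lemma 5 gives $8\lambda^c+\bar\lambda\ge16/3-0.09>5$. Hence
$$8s^c+\bar s+5z_{l-1}\le4z_l+9\beta.\tag{13}$$
If the phase had no sweep cuts, (13) holds with $\bar s=0$, because $\eta x_0+z_l\ge0$. Iterating (13) gives
$$z_j\le(4/5)^{l-j}z_l+9\beta\qquad(0\le j\le l).\tag{14}$$

Suppose that phases $0,\dots,l'$ are completed and that $z_j\le11\beta$ for all $j\le l'$. Then their cuts form a squeezed set. Indeed, the seeds of phase $j$ have mean slack $z_j/D$, the forms $\zeta$ are at most $22\beta$, and (13) bounds $s^c$ and $\bar s$.

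We can now exclude failure. Suppose the oracle fails at step $k$ of phase $l$. Then $\eta\bar x_0^k>\zeta(\bar x^k)$. By (3) and $\zeta(x^k)\ge D$, this implies $\zeta(x^k)\le2\beta$. Thus $z_l,z_{l-1}\le2\beta$, and (14) gives $z_j\le11\beta$ for all $j\le l$. The sweep cuts of phase $l$ have slack at most $5\beta$ by Lemma 5. So the set of all $k$ cuts is squeezed, contradicting (12).

It remains to show that the phases do not run out. Let $N_l$ be the total number of cuts at the end of phase $l$. Suppose $l\ge\Lambda$, and take $k=N_l$. Since $z_l\le\sqrt{rk}$ and $(4/5)^\Lambda\le\eta$, inequality (14) gives $z_j\le10\beta$ for $j\le l-\Lambda$. By (12),
$$N_{l-\Lambda}\le(1-1/\Lambda)N_l.$$
If phase $T=\Lambda^3$ were completed, we would have
$$N_T\ge(1-1/\Lambda)^{-\Lambda^2}\ge\exp(\Lambda)>N,$$
which is impossible. ■

We return to Algorithm 1. In the next two proofs we take
$$\eta=\varepsilon\log^{11}(1/\varepsilon).$$
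Then $\Lambda=\Theta(\log(1/\varepsilon))$, and $\delta/\varepsilon\to\infty$ as $\varepsilon\to0$.

**Theorem 10** *Fix $1\le q\le r$. There is a constant $C$ such that the following holds for all sufficiently small $\varepsilon$, all $m\ge C\log^{45}(1/\varepsilon)$, and every centering rule. For some ball $\mathcal F^*$ of radius $\varepsilon$ in the unit ball of $\Re^m$, and some oracle returning cuts of type $(r,q)$ through the test points, Algorithm 1 makes at least*
$$\varepsilon^{-2r/q}\big/\log^C(1/\varepsilon)$$
*cuts. For $r=2$ the cuts can be taken to be SOCCs with $\mu\ge1/225$, and they are central if $q=2$.*

**Proof.** By Lemma 3 with $\rho=1$, each test point has an admissible positive multiple. Give that multiple to Algorithm 2 and return its cut. The forms are linear, so this cut has type $(r,q)$ and passes through the test point. By Lemma 9 we obtain $N$ cuts.

Let $\mathcal F^*$ be the ball of radius $\varepsilon$ centered at $x^*/4$. It lies in the unit ball by (5). By Lemma 5, every form is at least $\delta/4-3\varepsilon>0$ on it. Thus all $N$ cuts are valid, and none of the first $N$ test points belongs to $\mathcal F^*$. At any other point outside $\mathcal F^*$, the oracle may return a separating halfspace through that point, repeated $r$ times on the diagonal.

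It remains to bound $\mu$ when $r=2$. Cuts in $\mathcal S_1$ have condition number 1. For a $u$-cut in $\mathcal S_2$, the unit vector $h=(4\nabla z_l-3\nabla z_{l-1})/5$ satisfies
$$t_k(h)=1/5,\qquad s_k(h)=(4-\lambda_k)/5\ge1/5.$$
The columns have norm at most 3 before scaling, so the condition number is at least $1/225$. ■

**Remark.** The example is stable under two small perturbations. We may replace $s_k$ by $s_k-\tau$, so that the cut is strictly violated. For $r=2$ we may also append coordinates $\tau g^T(y-\bar y^k)$, with unit vectors $g$, to obtain curved SOCCs of any prescribed size.

To see this, note that the perturbed potential is at least $F_k$. At the minimizer of $F_k$ it exceeds $F_k$ by at most 1 if $\tau$ is small. This holds uniformly for $k\le N$, by Lemma 3 and the lower bound on slacks in the proof of Lemma 6. Test points of the perturbed method therefore satisfy $F_k\le\min F_k+2$, which is all that Lemma 3 requires. For small $\tau$ the ball remains strictly feasible. In particular, the lower bound holds for a finite system of conic inequalities whose oracle simply returns a violated member.

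Running many copies of the construction gives the additional factor $m$. The proof uses one cylindrical SOCC for each copy, so we make no claim about $\mu$ here.

**Theorem 11** *There is an absolute constant $C$ such that the following holds for all sufficiently small $\varepsilon$, all $m$ with $C\log^{45}(1/\varepsilon)\le m\le\varepsilon^{-2}$, and every centering rule. For some ball $\mathcal F^*$ of radius $\varepsilon$ in the unit ball of $\Re^m$, and some oracle returning SOCCs through the test points, Algorithm 1 makes at least*
$$\frac m{\varepsilon^4\log^C(1/\varepsilon)}$$
*cuts.*

**Proof.** Take $r=2$, $q=1$, $\rho=1/4$ and $n=\lfloor(m-1)/d\rfloor$. Since $m\le\varepsilon^{-2}$,
$$n(\eta\Lambda^2)^2\le\Lambda^{-41}\log^{22}(1/\varepsilon)\longrightarrow0.\tag{15}$$

The oracle performs $n$ rounds. At the start of a round it selects a subspace $E$ of dimension $d$, orthogonal to the current test point and to the subspaces of earlier rounds. It reserves the objects of Section 4.1 in $E$ and uses the coordinates $x=P_Ey+\rho e_0$, where $P_E$ is the orthogonal projection. It then proceeds as follows.

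(a) It returns the SOCC $\|x\|\le\rho$. This passes through the test point, where $x=\rho e_0$.

(b) It makes the $N$ cuts of Algorithm 2 in the variable $x$, using Lemma 3 to obtain admissible points $\bar x^k$. Here $k$ counts the cuts of the round after (a).

(c) While the distance from $x^*$ to the line spanned by $\bar x^k$ exceeds $\eta$, it returns $s_k=t_k$, a linear form of unit norm with $s_k(\bar x^k)=0$ and $s_k(x^*)>\eta$.

If (c) ever lasts $nN$ steps, we end the construction there.

We must check that Lemma 3 applies in (b) and (c). The potential is $-\log(1-\|y\|^2)$ plus one function $H$ of the form in Lemma 3 for each round begun. These functions depend on orthogonal components of $y$. Let $\hat y$ minimize all of them and have no other component.

Assume inductively that each finished round contributes a component of norm $O(\eta\Lambda^2)$ to $\hat y$. The current round contributes a component of norm at most $2\rho$. By (15), $\|\hat y\|^2\le1/2$, so the barrier of the unit ball is less than 1 at $\hat y$. That barrier is nonnegative everywhere. Comparing a test point with $\hat y$ shows that each $H$ is within 2 of its minimum at the test point, as required.

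To continue the induction, consider the end of (c). There $\|x^k\|=\sqrt{2k}\ge1/\eta$, because $k\ge N$. By (3), the distance from $x^*$ to the line spanned by $x^k$ is $O(\eta)$. Also $(x^*)^Tx^k>0$ by (1). With (5), this gives
$$\big\|\,x^k/\|x^k\|-e_0\big\|=O(\eta\Lambda^2).$$
By Lemma 3, the minimizer of this round's $H$ is within $O(\eta\Lambda^2)$ of $\rho e_0$. This is the required bound on its component of $\hat y$, with a constant independent of the round.

At least $nN$ cuts have now been made. Define $y^*$ by giving it the coordinates $x=(\rho-2\varepsilon)x^*/\|x^*\|$ in each subspace used, and no other component. Each component of $y^*$ has norm $O(\eta\Lambda^2)$, so $\|y^*\|\to0$ by (15). The ball of radius $\varepsilon$ about $y^*$ satisfies the cuts (a) strictly. Every other form is at least $\delta/10-3\varepsilon>0$ on it. Take this ball as $\mathcal F^*$, and complete the oracle as in Theorem 10. ■

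The last theorem matches the exponents of Theorem 10, and matches Theorem 11 up to logarithmic factors.

**Theorem 12** *Fix $1\le q\le r$. If every cut has type $(r,q)$ at its test point, then Algorithm 1 stops after*
$$O\big(m\,\varepsilon^{-2r/q}\log(1/\varepsilon)\big)$$
*cuts.*

**Proof.** Let $y^*$ be the center of a ball of radius $\varepsilon$ in $\mathcal F^*$. By Lemma 2 we may assume $S_i(y^*)=I$ for every $i$, since this changes the potentials only by constants. Then
$$\min F_k\le F_k(y^*)\le\log(1/\varepsilon).\tag{16}$$
Let $\mathcal A_i$ be the linear part of $S_i$. Validity of the cut on the ball gives $\|\mathcal A_ih\|_2\le\|h\|/\varepsilon$. Hence $\|S_i(y)\|_2\le3/\varepsilon$ on the unit ball.

Choose a frame of $S_i(\bar y^i)$ whose first $q$ elements correspond to nonpositive eigenvalues, and put
$$\ell_i(y)=\frac\varepsilon q\sum_{j\le q}\langle c_j,S_i(y)\rangle,\qquad a_i=\nabla\ell_i.$$
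Then $\ell_i(\bar y^i)\le0<\ell_i(y^*)$ and $|a_i^Th|\le\varepsilon\|\mathcal A_ih\|_2\le\|h\|$. Lemma 2 and the arithmetic–geometric mean inequality give, on the respective domains,
$$\det S_i(y)\le(3/\varepsilon)^r\ell_i(y)^q,\qquad\nabla^2F_k(y)\succeq M_k:=2I_m+\frac19\sum_{i<k}a_ia_i^T.$$

Let $y^k$ minimize $F_k$, and put $\gamma_k^2=a_k^TM_k^{-1}a_k$. For $y$ in the domain of $F_{k+1}$, let $\tau=\|y-y^k\|_{M_k}$. Strong convexity gives
$$F_k(y)\ge\min F_k+\tau^2/2,\qquad\|\bar y^k-y^k\|_{M_k}\le\sqrt2.$$
Thus $\ell_k(y)\le\gamma_k(\tau+\sqrt2)$. Since $\tau^2/2-q\log(\tau+\sqrt2)\ge-C$,
$$\min F_{k+1}\ge\min F_k+r\log\varepsilon-q\log\gamma_k-C.$$

Suppose that $K\ge\log(1/\varepsilon)$ cuts have been made. Sum the last inequality from $\min F_0=0$ and use (16). This shows that the geometric mean of $\gamma_0^2,\dots,\gamma_{K-1}^2$ is at least $\varepsilon^{2r/q}/C$.

On the other hand, $\gamma_k^2\le1/2$ and $\det M_{k+1}=(1+\gamma_k^2/9)\det M_k$. Therefore
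$$\frac1{10}\sum_{k<K}\gamma_k^2\le\log\det(M_K/2)\le m\log(1+K/m).$$
The two estimates give $K/m\le C\varepsilon^{-2r/q}\log(1+K/m)$, and the stated bound follows. ■
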